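# Adaptive weights smoothing with the uniform kernel can overfit on regions of complicated shape

Claude

*Autonomous unpublished manuscript*

**Summary:** Adaptive weights smoothing (Polzehl and Spokoiny, 2000) is meant to average over a large homogeneous region whatever its shape. We show that this fails in the setting of the original theory: Gaussian noise, the uniform kernel and thresholds of order $\sqrt{\log n}$. In every dimension $d\ge2$ we divide the $n$ pixels into two large regions, one of them disconnected, so that the mean squared error is at least $(\log n)^{-C}$ at every iteration, however large the contrast. The oracle risk is $2/n$. An upper bound for all shapes shows that the worst-case risk at high contrast is indeed a negative power of $\log n$. A polynomial rate requires a threshold polynomial in $n$. Our windows are balls which start from one pixel and whose radii grow geometrically, by factors of at most $8/5$. In the plane we also need an arithmetic condition, which the natural continuation of the default radii satisfies.

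**Keywords:** adaptive weights; data reuse; image restoration; lower bound; oracle property.

## 1 Introduction

This paper asks how far the theory of adaptive weights smoothing (AWS) can be extended. The procedure, due to Polzehl and Spokoiny (2000), averages a noisy image over growing windows. It leaves out those pixels whose current estimate differs significantly from the estimate at the centre. Its authors prove two properties for Gaussian noise and the uniform kernel. On a constant image with $n$ pixels, thresholds of order $\sqrt{\log n}$ make all weights equal to one. Across an edge of high contrast the weights vanish.

They also suggest that the estimate becomes homogeneous in every large region, whatever its shape, and they expressly allow disconnected regions. The natural strengthening of their two propositions is therefore an oracle property. At high contrast, AWS should be nearly as accurate as the means over the true regions.

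The obstacle to proving this is that the weights depend on the observations which they multiply. The later theory of Polzehl and Spokoiny (2006) rests in part on their Assumption S0, which declares the two to be independent. Becker and Mathé (2013) avoid S0 through a propagation condition. This is a hypothesis on the behaviour of the algorithm for a constant image, which they carry over to homogeneous regions. Becker (2013) extends the approach to functions of small variation on convex regions.

More is known for filters without iteration. Arias-Castro, Salmon and Willett (2012) show that Yaroslavsky's filter matches the oracle on cartoon images once the contrast is a large multiple of $\sqrt{\log n}$. Maleki, Narayan and Baraniuk (2012) prove lower bounds for nonlocal means at fixed contrast, where the loss comes from averaging across edges. We know of no published example in which AWS, with the thresholds of its theory, separates two large regions perfectly and still misses the oracle rate by a power of $n$.

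We construct such an example for the uniform kernel, under the conditions on the windows in Section 2.2. With thresholds of size $\lambda$, the error is at least a negative power of $\lambda$, provided $\lambda$ is below a small power of $n$. We also prove an upper bound of the same form, with a different exponent, for all shapes at contrast at least $2\lambda$. For $\lambda\asymp\sqrt{\log n}$ the oracle is thus missed by a factor $n^{1-o(1)}$. With a fresh sample at each step and suitable thresholds of this order, only a factor $\log n$ is lost. So for this kernel an independence assumption changes the rate.

The example makes the algorithm select pixels according to the sign of their own errors. It is known from adaptive data analysis that exact answers to adaptively chosen averages can expose individual observations and allow a biased selection, see Dwork et al. (2015) and Blum and Hardt (2015). There an analyst chooses the averages. Here AWS chooses them, and we only fix the shape of a region before the noise is drawn.

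Section 2 recalls the procedure and Section 3 states the results. Section 4 describes the example. All proofs are in the appendix.

### 1.1 Model

Let $d\ge2$ and let $\mathcal X=\{1,\dots,n^{1/d}\}^d$ be a grid of $n$ pixels. We observe
$$Y(x)=f(x)+\varepsilon(x),\qquad x\in\mathcal X, \tag{1}$$
with independent $\mathcal N(0,1)$ errors. The image takes two values $a_1,a_2$ on regions $A_1,A_2$, and $A(x)$ is the region containing $x$.

Let $\mathcal F_n(\alpha)$ be the class of such images with contrast $|a_1-a_2|\ge\alpha$ and $|A_1|,|A_2|\ge n/4$. The loss is $\|\widehat f-f\|_n^2=n^{-1}\sum_x(\widehat f(x)-f(x))^2$.

The *oracle* averages $Y$ over each region and has risk $2/n$. It is easy to imitate at high contrast. If $\alpha>8\sqrt{\log n}$, cutting the observations at their midrange recovers both regions with probability at least $1-2/n$.

## 2 Adaptive weights smoothing

### 2.1 The procedure

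Fix thresholds $\lambda,\eta>0$ and radii $0=h_0<1=h_1<h_2<\cdots$. Put $U_k(x)=\{y\in\mathcal X:|y-x|\le h_k\}$, with the Euclidean norm. For the uniform kernel, AWS reads as follows.

**Initialization:** Set $\widehat f_0(x)=Y(x)$, $\widehat s_0(x)=1$ and $S_0(x)=\{x\}$.

**Adaptation:** At step $k\ge1$, pixel $x$ *accepts* the pixels in
$$S_k(x)=\{y\in U_k(x):\ |\widehat f_{k-1}(y)-\widehat f_{k-1}(x)|\le\lambda\widehat s_{k-1}(x)\}. \tag{2}$$
Let $u$ be the mean of $Y$ over $S_k(x)$.

**Control:** If $|u-\widehat f_l(x)|\le\eta\widehat s_l(x)$ for all $l<k$, then $x$ *adopts* this set, that is, $\widehat f_k(x)=u$ and $\widehat s_k(x)=|S_k(x)|^{-1/2}$. Otherwise it keeps its previous values.

The control step ensures that
$$|\widehat f_k(x)-\widehat f_l(x)|\le\eta\,\widehat s_l(x)\qquad\text{for all }l\le k. \tag{3}$$
The choice $\eta=\infty$ removes it. We write $k^*$ for the first step with $h_k\ge\sqrt d\,n^{1/d}$, at which every window covers the image.

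### 2.2 Parameters of the procedure

We assume throughout:

**(H1)** There is $q>1$ with $q\le h_{k+1}/h_k\le 8/5$ for all $k\ge1$.

The lower bounds for $d=2$ also use:

**(H2)** There is $Q$ such that every interval $[h,Qh]$, $h\ge1$, contains a radius $h_k$ with $h_{k+1}+h_{k+4}=h_{k+2}+h_{k+3}$.

The default radii of Polzehl and Spokoiny (2000) for images end with $6,7,8,9,10,12,14,16,18,20$. Continue them as $2^j\cdot(6,7,8,9,10)$ and omit the redundant radius $1/2$. Then both conditions hold, since $7+10=8+9$. For $d\ge3$ the customary choice $h_{k+1}=1.25^{1/d}h_k$ is covered as well.

Constants $c,C,\dots$ are positive and depend only on $d$, $q$ and $Q$.

## 3 Properties on regions of arbitrary shape

In this section $\kappa$ is a sufficiently large constant. The constants $\gamma\ge4$ and $\Lambda_0$ are chosen large enough after $\kappa$.

### 3.1 A lower bound

A single partition defeats a whole range of thresholds and all stopping times.

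**Theorem 3.1** *Assume (H1), and (H2) if $d=2$. Let $\Lambda\ge\Lambda_0$ and $n\ge\Lambda^\gamma$. There is a partition into two regions of at least $n/4$ pixels with the following property. For any gray levels with contrast at least $2\Lambda$, with probability at least $1-e^{-\sqrt n}$, both statements below hold simultaneously for all $\lambda\in[\kappa\sqrt{\log\Lambda},\Lambda]$.*

*(a) For all $\eta\in(0,\Lambda]$ and all $k\ge0$,*
$$\|\widehat f_k-f\|_n^2\ge\Lambda^{-\gamma}.$$

*(b) For all $\eta\in[\kappa\sqrt{\log\Lambda},\infty]$, at a step $k$ determined by $\Lambda$, at least $n\Lambda^{-\gamma}$ pixels satisfy*
$$|\widehat f_k(x)-f(x)|\ge\Lambda\,\widehat s_k(x).$$

Because the bound is simultaneous, it covers every data-driven choice of thresholds in these ranges and every stopping rule. This includes a bootstrap choice such as that of Polzehl and Spokoiny (2000, Section 3.4).

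In part (b) one may take $\lambda\asymp\sqrt{\log n}$ and $\Lambda=n^c$ with $c$ small. Some errors then exceed the reported standard deviation by a power of $n$, with or without the control step.

### 3.2 An upper bound

The next result needs no assumption on the shape and no independence between weights and data.

**Theorem 3.2** *Assume (H1). If $\lambda\ge\Lambda_0$, $\eta\ge\kappa\sqrt{\log\lambda}$ and $k\ge k^*$, then*
$$\sup_{f\in\mathcal F_n(2\lambda)}\boldsymbol E\|\widehat f_k-f\|_n^2\le C\eta^2\left(\frac{\log^2\lambda}{\lambda^4}+\frac1n\right).$$

Let $\mathcal R_n$ be the maximal risk of $\widehat f_{k^*}$ over $\mathcal F_n(\alpha)$, where $\alpha\ge2\lambda$ may be as large as we please.

**Corollary 3.3** *Assume (H1), and (H2) if $d=2$, and let $n$ be large.*

*(a) If $\lambda^2=(8+\delta)\log n$ and $\eta^2=(2+\delta)\log n$ with $0<\delta\le1$, as in the original theory, then*
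$$c\,(\log n)^{-\gamma/2}\le\mathcal R_n\le C\,\frac{(\log\log n)^2}{\log n}.$$

*(b) Fix $\beta\in(0,1)$. If $\eta\le\lambda$ and $\mathcal R_n\le n^{-\beta}$, then $\lambda\ge n^{\beta/\gamma}/2$. Conversely, $\lambda=n^{1/4}\sqrt{\log n}$ and $\eta=\kappa\sqrt{\log n}$ give $\mathcal R_n\le Cn^{-1}\log n$.*

A polynomial threshold sacrifices separation at moderate contrast. Two neighbours across an edge of contrast at most $\lambda/2$ accept each other at the first step with probability tending to one.

### 3.3 The roles of shape and of data reuse

The failure needs both an irregular region and repeated use of the same sample.

**Proposition 3.4** *Assume (H1), let $f\in\mathcal F_n(2\lambda)$ and let $n$ be large. Each statement below holds with probability at least $1-1/n$.*

*(a) Suppose $|U_k(x)\cap A(x)|\ge\theta h_k^d$ for all $x$ and $k\le k^*$, where $0<\theta\le1$. If $\lambda,\eta\ge\kappa\sqrt{\theta^{-1}\log n}$, then $\widehat f_{k^*}$ equals the oracle.*

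*(b) Let the regions be arbitrary, but let each step average a new independent copy of $Y$. If $\lambda,\eta\ge\kappa\sqrt{\log n}$, then $\|\widehat f_{k^*}-f\|_n^2\le Cn^{-1}\log n$.*

## 4 The example

### 4.1 Preliminaries

At high contrast the regions do not interact, so we may think of AWS as running on $A_1$ alone. We say that $x$ *sees* $y$ at step $k$ if $|x-y|\le h_k$. Two sets see each other *completely* if this holds for all pairs of their points.

Take two parallel rows of widely spaced pixels, at a distance just below the current radius. Each pixel of the second row sees only its opposite in the first. The estimates in the second row then differ slightly, according to the individual errors in the first. If the acceptance interval (2) of a third row ends among these estimates, this information is passed on at the next step.

We arrange three or four rows in a closed cycle, so that the estimate at each pixel of the first row comes to depend on its own error. Another group of pixels then accepts from that row only pixels with negative errors. Its mean is biased by many reported standard deviations, and the control step makes the bias permanent.

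The end points of several acceptance intervals have to fall in the right places. Between pixels with comparable sample sizes this would cost a probability of $e^{-c\lambda^2}$. But (2) uses the standard deviation at the centre only. We therefore give each receiving row a much larger sample than the sending row, by placing cubes of suitable sizes near them. The cost is then only a power of $\Lambda$.

### 4.2 The pattern

Let $\Lambda$ be large, and let $b$ be the smallest $d$-th power of an integer with $b\ge\Lambda^2$. Put
$$m=b^{24},\qquad m_t=mb^{4t},\qquad g=m^2/b .$$
Let $r=3$ if $d\ge3$ and $r=4$ if $d=2$. Choose $k_0$ with $m^3\le h_{k_0}\le Cm^3$, satisfying the identity in (H2) if $d=2$. We call step $k_0+t$ *time* $t$ and write $H_t=h_{k_0+t}$. The assumptions give
$$H_t-H_{t-1}\le0.96\,H_1,\qquad 2\le t\le r. \tag{4}$$

The pattern $G$ depends on vertices $v_0,\dots,v_{r-1}\in\mathbb Z^{d-1}$ and on integer heights $z_{t,i}$ and $z$. The index $i$ is read modulo $r$. The pattern is the union of the following *units*.

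* The rows $R_i=\{x_{i,j}:1\le j\le m\}$, where $x_{i,j}=(v_i,jg)$.
* Lattice cubes $D_{t,i}$ containing $(v_i,z_{t,i})$, for $1\le t\le r$ and all $i$. Their numbers of pixels are
$$|D_{t,i}|=\begin{cases}m_t,& i=t,\\ 2^db^2m_t,& i=t+1\text{ and }t<r,\\ b^2m_t,&\text{otherwise.}\end{cases}$$
We abbreviate $T_t=D_{t,t}$.
* A cube $Z$ of $2^db^2m_r$ pixels containing $(v_0,-z)$, and a cube $F$ of $b^{46}$ pixels containing $(v_0,-2z)$.

There are at most 22 units. The rows form *generation* $0$, and the cubes $D_{t,i}$ form generation $t$.

**Lemma 4.1** *The vertices and heights can be chosen so that the units are disjoint, $G$ has diameter at most $Cm^3$, and the following hold.*

*(V1) At time $t\in\{1,\dots,r\}$, $x_{t,j}$ sees $x_{t-1,j'}$ if and only if $j=j'$. With this exception, two rows see each other completely or not at all at times $0,\dots,r$. Each row sees itself completely at time $0$.*

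*(V2) At every step up to time $r$, a cube and any other unit see each other completely or not at all. At some step $k_1<k_0$, every cube sees itself completely and sees no other unit.*

*(V3) $D_{t,i}$ sees no row before time $t$. At time $t$ it sees $R_i$ and no other row. If $t<t'\le r$, it sees $D_{t',i}$ at time $t'-1$.*

*(V4) $Z$ and $F$ see no other unit up to time $r$. At time $r+1$, the part of $G$ seen by any pixel of $Z$ is $Z\cup F\cup R_0$.*

Put $\varrho=q/(q-1)$. Let $W$ be a lattice cube of side at most $Cm^3$ containing all lattice points within distance $\varrho H_{r+1}$ of $G$. We call $W$ a *cell*.

### 4.3 The unfavourable event

Write $\varepsilon(S)$ for the sum and $\bar\varepsilon(S)$ for the mean of the errors over $S$. Given $L\ge1$, call $S$ *regular* if $|\varepsilon(S)|\le L|S|^{1/2}$. In this section $L=C_0\sqrt{\log\Lambda}$ with a large constant $C_0$.

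For $1\le t\le r$, let $V_t$ be the union of the units that $R_t$ sees completely at time $t$. For $t<r$, let $V_t'$ be the union of those that $R_{t+1}$ sees completely at time $t$. Put $V_r'=Z$. These sets are not random. Define
$$e_t=\bar\varepsilon(V_t')+\lambda|V_t'|^{-1/2},\qquad \tau_t(\lambda)=(|V_t|+1)\,\big(\bar\varepsilon(V_t)-e_t\big). \tag{5}$$
The number $e_t$ will be the upper end of the receiver's acceptance interval.

Fix a pixel $x^*\in Z$, and let $E(\lambda)$ be the event that the following four conditions hold.

**(E1)** $|\varepsilon|\le L$ on $W$. For all $k\le k_0+r$, the set $U_k(x)\cap B$ is regular whenever $x\in B$ and $B$ is one of the cubes in $G$ or the union of all rows. For the same $k$, $|\varepsilon(U_k(x^*)\cap Z)|\ge m^{-4}$.

**(E2)** At least $pm$ indices $j$ satisfy $\varepsilon(x_{i,j})\le-5$ for all $i$. Here $p=\Phi(-5)^r/2$, and $\Phi$ is the standard normal distribution function.

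**(E3)** $|\varepsilon(T_t)|\le m_t^{1/2}$ for all $t$, and $|B|^{1/2}\le\varepsilon(B)\le2|B|^{1/2}$ for every other unit $B$.

**(E4)** $2\le\tau_t(\lambda)\le3$ for $t=1,\dots,r$.

**Lemma 4.2** *For large $\Lambda$ and $1\le\lambda\le\Lambda$ we have $\boldsymbol P(E(\lambda))\ge m^{-3}$.*

To *run AWS on a set $A$* will mean to replace $U_k(x)$ by $U_k(x)\cap A$ and $Y$ by $\varepsilon$.

**Proposition 4.3** *Let $\Lambda$ be large, $C_1L\le\lambda\le\Lambda$ and $C_1L\le\eta\le\infty$, where $C_1$ is a large constant. Suppose that $E(\lambda')$ holds for some $\lambda'$ with $|\lambda-\lambda'|\le1/m$, and run AWS on $G$. Then $|\widehat f_k(x^*)|\ge m^{-6}$ for all $k\le k_0+r+1$. Moreover, for $k=k_0+r+1$,*
$$|\widehat f_k(x)|\ge2\Lambda\,\widehat s_k(x)\qquad\text{for all }x\in Z .$$

The image in Theorem 3.1 contains many copies of $G$. The event occurs in a fraction at least $\Lambda^{-C}$ of them.

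## 5 Conclusions

For the uniform kernel and the windows considered here, homogeneity on a constant image and separation at edges do not combine into an oracle property for arbitrary shapes. A theorem giving the oracle rate with logarithmic thresholds must restrict the regions or change the procedure.

The exponent $\gamma$ from our proof is large, and we have not determined its best value. The lower bound is therefore asymptotic and makes no prediction for images of the usual sizes. The construction uses the jump of the uniform kernel, so it does not cover the Gaussian kernel that Polzehl and Spokoiny use in their numerical work. Continuous kernels, connected regions and planar radii without (H2) are left open here.

## Appendix: Proofs

We begin with three general lemmas. For a run on $A$, write $N_k(x)=|U_k(x)\cap A|$. We always have $N_k(x)^{-1/2}\le\widehat s_k(x)\le1$.

**Lemma A.1** *Let the contrast be at least $2\lambda$. Let $W\subset\mathcal X$ contain all pixels within distance $\varrho h_k$ of $x$, and suppose $|\varepsilon|<\lambda/2$ on $W$. Then for $l\le k$ the pair $(\widehat f_l(x)-f(x),\widehat s_l(x))$ equals the pair obtained by running AWS on $W\cap A(x)$.*

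*Proof.* By induction, the values at $x$ up to step $k$ involve only pixels within distance $h_1+\dots+h_k\le\varrho h_k$. So we may replace $\mathcal X$ by $W$.

As long as every estimate is an average within its own region, estimates from different regions differ by more than $\lambda$. Since $\widehat s\le1$, the next step again averages only within regions. Finally, the procedure commutes with adding a constant to the data. □

The second lemma is essentially the argument of Polzehl and Spokoiny (2000) for a constant image.

**Lemma A.2** *Run AWS on $A$. Suppose that for all $x,y\in A$ and $k\le k'$, the set $U_k(x)\cap A$ is regular and $N_k(x)\le\Gamma N_k(y)$. If $\lambda,\eta\ge2\sqrt\Gamma L$, then every $x$ adopts $U_k(x)\cap A$ at every step $k\le k'$.*

*Proof.* Suppose this holds up to step $k<k'$. Then $|\widehat f_k(x)-\widehat f_k(y)|\le(1+\sqrt\Gamma)L\widehat s_k(x)$, so nothing is rejected at step $k+1$. The new mean differs from each earlier $\widehat f_l(x)$ by at most $2L\widehat s_l(x)$, so it passes the control. □

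**Lemma A.3** *In a run on $A$, let $\lambda\ge8L$ and suppose $|\widehat f_k(y)|\le4LN_k(y)^{-1/2}$ for all $y\in A$. Then at step $k+1$ each $x$ rejects at most $C(L/\lambda)^2N_{k+1}(x)$ pixels of its window.*

*Proof.* If $x$ rejects $y$, then
$$\lambda N_k(x)^{-1/2}<4L\big(N_k(x)^{-1/2}+N_k(y)^{-1/2}\big),$$
and hence $N_k(y)\le(8L/\lambda)^2N_{k+1}(x)$. By (H1), the window $U_{k+1}(x)\cap A$ splits into at most $C$ pieces of diameter at most $h_k$. For $k=0$ these are single pixels. A piece containing a rejected $y$ has at most $N_k(y)$ elements. Summing over the pieces gives the bound. □

In the next three proofs, asymptotic notation refers to $\Lambda\to\infty$.

**Proof of Lemma 4.1.** For $d\ge3$, (4) gives $H_3<H_1+H_2$. So there is a triangle in $\mathbb R^{d-1}$ with sides $H_1,H_2,H_3$. Shrink it by the factor $1-\sqrt d/H_1$ and round its vertices to the lattice.

For $d=2$, choose integers $\ell_t\in[H_t-2,H_t]$ with $\ell_1+\ell_4=\ell_2+\ell_3$, and put
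$$(v_0,v_1,v_2,v_3)=(0,\ \ell_1,\ \ell_1-\ell_2,\ -\ell_4).$$
The two diagonals satisfy $|v_2-v_0|\le0.96H_0+2$ and $|v_3-v_1|\ge H_4+H_1-4$.

In both cases distinct vertices are at least $cH_0$ apart, and
$$H_t-C\le|v_t-v_{t-1}|\le H_t,\qquad 1\le t\le r.$$

Give the row $R_i$ the reference point $(v_i,0)$, and give each cube the point named in its definition. Every unit lies within $\Delta=H_0/b=o(H_0)$ of its reference point. Since $g^2/H_t\to\infty$, we have $(H_t-C)^2+g^2>H_t^2$. Together with (H1), this proves (V1).

Fix a constant $\delta_0\le0.01$ so small that $(1-2\delta_0)q>1$ and
$$(1-2\delta_0)^2H_t^2+|v_i-v_{i'}|^2\ge(1+\delta_0)^2H_t^2\qquad(i\ne i',\ 1\le t\le r+1).$$
Take $z_{t,i}/H_t$ and $z/H_{r+1}$ in $[1-2\delta_0,1-\delta_0]$. This gives the first two assertions of (V3). For the third, (4) bounds the distance between points of $D_{t,i}$ and $D_{t',i}$ by
$$H_{t'}-H_1+\delta_0H_1+2\Delta<H_{t'-1}.$$
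It also gives (V4), because $z+z_{t,i}\ge0.98(H_{r+1}+H_1)\ge1.1H_{r+1}$.

All distances between reference points now lie in $[cH_0,CH_0]$, and only boundedly many radii are of this order. Choose the heights $z_{t,i}$ one at a time, so that every distance involving a cube $D_{t,i}$ differs from every radius by more than $2\Delta$. Each requirement excludes at most two intervals of length $O(\sqrt{\Delta H_0})=o(H_0)$, so the choice is possible. Then (V2) holds, with $k_1$ the first step at which $h_k\ge2\Delta$. □

**Proof of Lemma 4.2.** Gaussian tail and small-ball bounds show that (E1) fails with probability $O(m^{-4}\log m)$ if $C_0$ is large. By Hoeffding's inequality, (E2) fails with probability at most $e^{-cm}$.

The conditions in (E3) on units other than $T_1,\dots,T_r$ hold with probability at least $c$. Condition on the sums over these units, and reveal $\varepsilon(T_1),\dots,\varepsilon(T_r)$ in order. Suppose (E3) holds for all generations below $t$. Summing over the units $B$ of these generations gives
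$$\sum_B|B|=O(m_t/b^2),\qquad \sum_B|\varepsilon(B)|=O(m_t^{1/2}/b). \tag{6}$$

By (V3), $V_t$ consists of $T_t$ and units of earlier generations. Likewise $V_t'$ consists of one cube of size $2^db^2m_t$ and, possibly, units of earlier generations. With $\mu_t=(b^2m_t)^{-1/2}$, this yields
$$e_t=\big(2^{-d/2}\lambda+O(1)\big)\mu_t. \tag{7}$$
Therefore
$$\tau_t(\lambda)=(1+|V_t|^{-1})\,\varepsilon(T_t)+O(\lambda m_t^{1/2}/b),$$
where the last term is determined by the sums already revealed.

Since $\lambda/b\to0$, the condition $2\le\tau_t\le3$ asks $\varepsilon(T_t)$ to lie in an interval of length at least $1/2$ inside $[-m_t^{1/2},m_t^{1/2}]$. This has conditional probability at least $cm_t^{-1/2}$.

So (E3) and (E4) hold with probability at least $c\prod_tm_t^{-1/2}\ge cb^{-68}$. Subtracting the failure probabilities of (E1) and (E2) leaves at least $b^{-72}=m^{-3}$. □

**Proof of Proposition 4.3.** By (5),
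$$|\tau_t(\lambda)-\tau_t(\lambda')|\le(|V_t|+1)|V_t'|^{-1/2}/m\le1 .$$
Hence $\tau_t=\tau_t(\lambda)$ lies in $[1,4]$. Relations (6) and (7) hold by (E3). Note that $\lambda\to\infty$ and $\lambda=o(b)$. Define $J_1=\{1,\dots,m\}$ and
$$J_{t+1}=\{j\in J_t:\ \varepsilon(x_{t-1,j})\le\bar\varepsilon(V_t)-\tau_t\},\qquad 1\le t\le r. \tag{8}$$

*Step 1: two observations.* Let $S$ be a nonempty union of units, possibly with one further pixel. Then (E1), (E3) and the Cauchy–Schwarz inequality give
$$|\varepsilon(S)|\le11|S|^{1/2}. \tag{9}$$
In particular $S$ is regular.

Next, suppose a pixel has adopted regular sets at all steps so far. Suppose its new set is regular and has at least $1/22$ of the size of each earlier one. Then the new mean differs from each $\widehat f_l$ by at most $(1+\sqrt{22})L\widehat s_l$, so the new set is adopted too.

*Step 2: the early iterations.* In a lattice cube of side $a$, a ball of radius $h$ about any of its pixels contains between $\min(a,\lfloor h/\sqrt d\rfloor+1)^d$ and $\min(a,2h+1)^d$ pixels. In the union of the rows, the corresponding count lies between $\min(m,\lfloor h/g\rfloor+1)$ and $2r$ times this number.

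Lemma A.2 therefore applies, with a constant $\Gamma$, to the union of the rows up to time $0$. It also applies to each cube for as long as that cube sees no other unit, up to time $r$. Thus all pixels of a cube adopt the whole cube at step $k_1$. For $Z$ and $F$ this remains so up to time $r$. By (E1),
$$|\widehat f_k(x^*)|\ge m^{-4}/|Z|\ge m^{-6},\qquad k\le k_0+r.$$

At time $0$ each row pixel adopts the union of the rows it sees. Its estimate lies in $[m^{-1/2},2m^{-1/2}]$, and $\widehat s\ge(rm)^{-1/2}$.

*Step 3: the induction hypothesis.* For a cube $D$ of generation $1,\dots,r$, let $\nu_k(D)$ be the largest size of a cube that $D$ sees at step $k$, itself included. We prove the following two claims together, by induction over the steps.

(I) At every step $k$ from $k_1$ up to time $r$, all pixels of $D$ adopt the same set. It is a union of cubes, with size between $\nu_k(D)$ and $22\nu_k(D)$.

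(II) At time $t\in\{0,\dots,r\}$, each row pixel adopts the union of the units that its row sees completely, with two additions when $t\ge1$. The pixel $x_{t-1,j}$ adds $x_{t,j}$. The pixel $x_{t,j}$ adds $x_{t-1,j}$ if and only if $j\in J_t$.

Step 2 gives (I) at step $k_1$ and (II) at time $0$.

We first record what (II) implies at a time $t\ge1$. The estimate at $x_{t,j}$ then satisfies
$$(|V_t|+1)\big(\widehat f(x_{t,j})-e_t\big)=\tau_t+\mathbf 1(j\in J_t)\big(\varepsilon(x_{t-1,j})-\bar\varepsilon(V_t)\big).$$
Thus $\widehat f(x_{t,j})=e_t+O(L/m_t)=e_t+o(\mu_t)$. Since $\tau_t>0$, we also get, at time $t$,
$$\widehat f(x_{t,j})\le e_t\iff j\in J_{t+1}. \tag{10}$$

By (V3), the set adopted by a pixel of $R_i$ consists of $D_{t,i}$, units of earlier generations, and at most one more pixel. So (E3), (6), (7) and $2^{-d/2}\le1/2$ give these values at time $t$.

| Row | Estimate | $\widehat s$ |
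|---|---|---|
| $R_t$ | between $c\mu_t$ and $0.6\lambda\mu_t$ | $(1+o(1))\,b\mu_t$ |
| $R_{t+1}$, if $t<r$ | between $c\mu_t$ and $C\mu_t$ | $(1+o(1))\,2^{-d/2}\mu_t$ |
| any other row | between $c\mu_t$ and $C\mu_t$ | $(1+o(1))\,\mu_t$ |

In particular all row estimates at time $t$ are at least $c\mu_t$. By Step 2 this is also true for $t=0$.

*Step 4: the induction step for cubes.* Suppose $D$ sees a row at time $t$. By (V3), it had $\nu(D)\ge m_t$ at time $t-1$. By (I) and (9), its estimate and its $\widehat s$ at that time are both
$$O(m_t^{-1/2})=O(\mu_{t-1}/b). \tag{11}$$
Its acceptance interval lies within $O(\lambda\mu_{t-1}/b)=o(\mu_{t-1})$ of zero. Hence $D$ rejects every row pixel.

The previous values are constant on each cube. By (V2) and (V4), all pixels of $D$ therefore accept the same union of cubes of generations $1,\dots,r$.

Let $D'$ be a cube of size $\nu_k(D)$ which $D$ sees at the current step $k$. Then $\nu_{k-1}(D')\ge|D'|\ge\nu_{k-1}(D)$. By (I) and (9), the previous estimates on both $D$ and $D'$ are $O(\widehat s_{k-1}(D))$. So $D$ accepts $D'$, and its new set has the size claimed in (I). Step 1 shows that this set is adopted.

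*Step 5: the induction step for rows.* At time $1$, all estimates that a row pixel sees are $O(m^{-1/2})$, by Step 2 and (11). Its own $\widehat s$ is at least $(rm)^{-1/2}$. It therefore accepts everything it sees, as (II) requires.

Now let $2\le t\le r$ and put $\mu=\mu_{t-1}$. We use the table at time $t-1$, together with (11). The estimates on $R_{t-1}$ lie in $[0,0.6\lambda\mu]$, and all other estimates seen from the rows are $O(\mu)$.

Every row other than $R_t$ has $\widehat s\ge0.9\mu$, so it accepts everything it sees. The row $R_t$ has $\widehat s\ge c\mu$, so it accepts everything it sees outside $R_{t-1}$.

Since $r\ge3$, the row $R_t$ differs from $R_{t-2}$ and $R_{t-1}$. At time $t-1$ it therefore adopted exactly $V_{t-1}'$. Its acceptance interval has upper end $e_{t-1}$ and a negative lower end. By (V1), the only pixel of $R_{t-1}$ seen by $x_{t,j}$ is $x_{t-1,j}$. By (10) at time $t-1$, this pixel is accepted if and only if $j\in J_t$.

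For every $t\ge1$ the new sets are regular by (9). They have at least $m_t$ pixels, so they are larger than all earlier sets of the same pixel. By Step 1 they are adopted. This completes the induction.

*Step 6: the biased selection.* At time $r+1$, a pixel of $Z$ has the acceptance interval $\bar\varepsilon(Z)\pm\lambda|Z|^{-1/2}$. Its upper end is $e_r$ and its lower end is negative. It contains $\bar\varepsilon(F)$, because $|Z|\le2^db^{42}\le|F|$. By (V4) and (10), and since $R_r=R_0$, the accepted set is
$$S=Z\cup F\cup\{x_{0,j}:j\in J_{r+1}\}.$$

The cut-offs $\bar\varepsilon(V_t)-\tau_t$ in (8) lie in $[-5,-1/2]$. So (E2) gives $|J_{r+1}|\ge pm$. Moreover $J_{r+1}\subset J_2$, so every accepted pixel of $R_0$ has $-L\le\varepsilon(x_{0,j})\le-1/2$.

We have $\varepsilon(Z\cup F)=O(b^{23})=o(m)$ and $b^{46}\le|S|\le2b^{46}$. Hence
$$cb^{-22}\le|\bar\varepsilon(S)|\le2Lb^{-22},\qquad |S|^{-1/2}\le b^{-23}.$$

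All earlier values at this pixel satisfy $|\widehat f_l|\le L\widehat s_l$ and
$$\widehat s_l\ge|Z|^{-1/2}\ge cb^{-21}\ge|\bar\varepsilon(S)|.$$
The new mean is thus within $(L+1)\widehat s_l$ of each $\widehat f_l$, and $S$ is adopted. The new estimate exceeds $m^{-6}$ in absolute value. Its ratio to the new $\widehat s$ is at least $cb\ge2\Lambda$ in absolute value. □

**Proof of Theorem 3.1.** Take $\kappa\ge C_0C_1$. Divide the grid into two halves along the first coordinate. Place at least $cnm^{-3d}$ disjoint copies of the cell $W$ in the first half. Let $A_1$ consist of their copies of $G$ together with the second half. Since $|G|=o(|W|)$, both regions have at least $n/4$ pixels.

Fix $\lambda'\in m^{-1}\mathbb Z\cap[1,\Lambda]$. The events $E(\lambda')$ in different cells are independent. By Lemma 4.2, the number of cells in which the event occurs is binomial with mean at least $cnm^{-3d-3}$.

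The number of pixels with $|\varepsilon(x)|\ge\kappa\sqrt{\log\Lambda}+1$ is also binomial, with mean at least $n\Lambda^{-\kappa^2}$. For large $\gamma$ all these means exceed $16\sqrt n$. By Chernoff's bound, every one of these counts is at least half its mean, except with probability
$$(\Lambda m+1)e^{-2\sqrt n}\le e^{-\sqrt n}.$$
We work outside this exceptional event.

If $\eta<\kappa\sqrt{\log\Lambda}$, then (3) with $l=0$ gives $|\widehat f_k(x)-f(x)|\ge|\varepsilon(x)|-\eta$. The loss is therefore at least $\Lambda^{-\kappa^2}/2$ for all $k$.

Otherwise choose $\lambda'$ within $1/m$ of $\lambda$. In each cell where $E(\lambda')$ occurs, Lemma A.1 transfers Proposition 4.3 to the errors $\widehat f_k-f$ of the procedure on the whole image. This proves (b), with $k=k_0+r+1$.

If also $\eta\le\Lambda$, then (3) shows that the error at $x^*$ never falls below half of its value at that step. So it is at least $m^{-6}/2$ at every step. The loss is then at least $cm^{-3d-15}$. Since $m\le C\Lambda^{48}$, part (a) follows for large $\gamma$. □

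**Proof of Theorem 3.2.** Now put $L^2=30\log\lambda$. Let $k'$ be the largest index not exceeding $k$ with $h_{k'}^d\le c_0(\lambda/L)^4$, where $c_0$ is a small constant. Fix $x$, let $W$ be the set of pixels within distance $\varrho h_{k'}$ of $x$, and put $A=W\cap A(x)$. Then $|W|\le Cc_0(\lambda/L)^4$.

Except with probability at most $\lambda^{-8}$, we have $|\varepsilon|\le L$ on $W$, and all sets $U_l(y)\cap A$ with $y\in A$ and $l\le k'$ are regular. On this event run AWS on $A$. We claim that
$$|\widehat f_l(y)|\le4LN_l(y)^{-1/2},\qquad \widehat s_l^{\,2}(y)\le2/N_l(y)\qquad(y\in A,\ l\le k'). \tag{12}$$

This is clear for $l=0$. Assume it up to step $l<k'$, and write $N=N_{l+1}(y)$. By Lemma A.3, at most $C(L/\lambda)^2N\le N/2$ pixels are rejected. However they are selected, the sum of their errors is at most
$$CL^3\lambda^{-2}N\le L\sqrt N$$
in absolute value, provided $c_0$ is small. The new mean is therefore at most $4L/\sqrt N$ in absolute value. It passes the control because $\eta\ge8L$. This proves (12).

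We now use the control step as in Lepski, Mammen and Spokoiny (1997). Lemma A.1, (12) and (3) give, on the same event,
$$(\widehat f_k(x)-f(x))^2\le\frac{C\eta^2}{|U_{k'}(x)\cap A(x)|}.$$
Off this event the error is at most $|\varepsilon(x)|+\eta$. By the Cauchy–Schwarz inequality, this contributes at most $C\eta^2\lambda^{-4}$ to the risk.

Split $\mathcal X$ into at most $C(1+nh_{k'}^{-d})$ pieces of diameter at most $h_{k'}$. On each piece the sum of $|U_{k'}(x)\cap A(x)|^{-1}$ is at most $2$. Finally, either $k'=k$ and $h_{k'}^d\ge n$, or $h_{k'}^d\ge c(\lambda/L)^4$ by (H1). Averaging over $x$ gives the assertion. □

**Proof of Corollary 3.3.** The upper bounds follow from Theorem 3.2. If $\eta\le\lambda$ and $\Lambda_0\le\lambda\le n^{1/\gamma}$, then Theorem 3.1 with $\Lambda=\lambda$ gives $\mathcal R_n\ge\lambda^{-\gamma}/2$. If $\eta\le\lambda<\Lambda_0$, then (3) gives $\mathcal R_n\ge\boldsymbol E(|\varepsilon(x)|-\Lambda_0)_+^2\ge c$. These two bounds imply the remaining assertions. □

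**Proof of Proposition 3.4.** Put $L=3\sqrt{\log n}$ and note that $k^*\le C\log n$.

(a) With probability at least $1-1/n$, all sets $U_k(x)\cap A(x)$ with $0\le k\le k^*$ are regular. Apply Lemma A.1 with $W=\mathcal X$, and then apply Lemma A.2 to each region with $\Gamma=3^d/\theta$.

(b) Now $S_k(x)$ is independent of the errors used at step $k$. So, with probability at least $1-1/n$, all errors up to step $k^*$ are bounded by $L$, and each $S_k(x)$ is regular for the errors of its own step. The regions do not interact, as in Lemma A.1.

We obtain (12) on each region by induction. Lemma A.3, whose proof is unchanged, gives $|S_{l+1}(y)|\ge N_{l+1}(y)/2$. Regularity then bounds the new mean by $\sqrt2LN_{l+1}(y)^{-1/2}$, and the control is passed. Since $N_{k^*}\ge n/4$, the assertion follows. □
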